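# A Lévy–Steinitz theorem for geodesic convex combinations and one step proximal point schemes in CAT(−1) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one step proximal point scheme of Salisu, Kumam and Sriwongsa depends on how a countable family of monotone vector fields is enumerated. We ask which limits can be produced by changing the enumeration. Let points $x_j$ of a complete CAT(−1) space with base point $o$ carry positive weights $t_j$ of sum one, and suppose that the numbers $t_jd(o,x_j)$ tend to zero but are not summable. We prove that $x$ is the sum of a rearrangement of $\bigoplus t_jx_j$ if and only if, for every $y\ne x$, these numbers remain nonsummable over the points closer to $x$ than to $y$. The set of sums is empty or a retract of the space. It is closed and convex in $\mathbb R$-trees and in the real Hilbert ball of any dimension, although Steinitz's theorem fails in Hilbert space. On a Hadamard manifold of dimension at least three and curvature at most $-1$, it is always convex if and only if the curvature is constant. When the $x_j$ are the values of the resolvents at $o$, this set is exactly the set of limits of the scheme, provided the resolvents are projections or satisfy a contraction or noncollinearity condition.

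**Keywords:** CAT(−1) space; Hilbert ball; monotone vector field; proximal point algorithm; rearrangement; sum range

**Mathematics Subject Classification:** 40A05, 47H05, 47J25, 53C23

## 1. Introduction

Consider maximal monotone operators $A_1,A_2,\dots$ on a real Hilbert space, and the problem of finding $w$ with $0\in A_jw$ for every $j$. For one operator, the standard method is the proximal point algorithm of Martinet [19] and Rockafellar [21]. Khatibzadeh and Ranjbar [16] carried it to CAT(0) spaces by means of a dual space. Chaipunya, Kohsaka and Kumam [8] later introduced monotone vector fields on these spaces, using tangent cones. See [7, 20] for recent developments.

In 2022, Salisu, Kumam and Sriwongsa [22] proposed the scheme
$$v_{n+1}=\bigoplus_{j=0}^n\gamma_n^jJ^j_\mu v_n,\qquad n\ge1. \tag{1.1}$$
Here $J^j_\mu$ is the resolvent of the $j$th vector field, $J^0_\mu$ is the identity, and $\bigoplus$ adds the points one at a time along geodesics. They proved $\Delta$-convergence to a common zero, provided that one exists and $\liminf_n\gamma_n^j>0$ for each $j$.

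The scheme needs an enumeration of the family, which is not part of the problem. To isolate its effect, give $J_\mu^j$ a fixed weight $t_j>0$, where $\sum_{j\ge0}t_j=1$. Each permutation $\sigma$ of $\mathbb N_0=\{0,1,\dots\}$ with $\sigma(0)=0$ then gives a scheme
$$v_{n+1}=T_nv_n,\qquad T_nv=\bigoplus_{k=0}^n\frac{t_{\sigma(k)}}{\beta_n}J_\mu^{\sigma(k)}v,\qquad \beta_n=\sum_{k=0}^nt_{\sigma(k)}, \tag{1.2}$$
whose weights satisfy the condition of [22]. *Which points occur as limits of (1.2) when $\sigma$ varies?*

Behind this lies a question about $\bigoplus$ alone. Given points $x_j$, what is the set $\Sigma$ of limits of
$$S_n=\bigoplus_{k=0}^n\frac{t_{\sigma(k)}}{\beta_n}x_{\sigma(k)} \tag{1.3}$$
over all permutations $\sigma$? We call $\Sigma$ the *sum range*.

In a Hilbert space, $\Sigma$ is the classical sum range of the series $\sum t_jx_j$. Extending Riemann's rearrangement theorem, Lévy [17] and Steinitz [23] showed that in finite dimensions it is empty or an affine subspace. Banach asked whether this persists in infinite dimensions. Marcinkiewicz found a nonconvex sum range in Hilbert space, Ostrovskii found a nonclosed one (see [14]), and Wojtaszczyk [25] showed that every finite set occurs. The known positive results need further assumptions, such as square summable terms [14] or a metrizable nuclear space [2].

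In CAT(0) spaces, Dhompongsa, Kaewkhao and Panyanak [10] considered infinite combinations of bounded sequences. Inductive means of the form (1.3) were studied for random samples by Sturm [24] and for cyclically repeated points by Lim and Pálfia [18]. We have found no earlier study of their sum range in a curved space.

Fix a base point $o$ and put $\varepsilon_j=t_jd(o,x_j)$. We work under the analogue of Riemann's hypothesis,
$$\varepsilon_j\to0,\qquad\sum_j\varepsilon_j=\infty. \tag{H}$$
Under (H), we prove that in every complete CAT(−1) space
$$\Sigma=\Big\{x:\ \sum_{j:\ d(x,x_j)<d(y,x_j)}\varepsilon_j=\infty\ \text{ for every }y\ne x\Big\}. \tag{1.4}$$
No compactness and no rate of decay are needed. In particular, the closedness and convexity that fail in Hilbert space hold in the real Hilbert ball. We also decide when $\Sigma$ is nonempty, describe it on negatively curved Hadamard manifolds, and identify it with the set of limits of (1.2) under any one of three additional hypotheses.

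The first half of (H) is necessary for $\Sigma\neq\emptyset$. For $x_j=J^j_\mu o$, the second half excludes a common zero, so our setting is disjoint from that of [22]. We do not describe $\Sigma$ in the summable case, where it can be neither closed nor connected.

Several ingredients come from earlier work. Our construction of permutations follows Riemann's plan of alternately correcting the partial sum and inserting an omitted term. Divergence directions are classical (see [1]). Points at which directions to infinity balance were used by Douady and Earle [12] and by Kapovich, Leeb and Millson [15]. The estimates in Lemma 3.3 and Theorem 3.5 adapt Biswas's treatment of asymptotic circumcenters [4].

Section 2 collects the facts we use. Section 3 proves the rearrangement theorems and the theorem on the scheme. Section 4 gives applications, and examples showing why the hypotheses are needed.

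## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space; our general reference is [5]. We write $(1-\lambda)s\oplus\lambda z$ for the point of $[s,z]$ at distance $\lambda d(s,z)$ from $s$. We use the inequalities
$$d^2((1-\lambda)s\oplus\lambda z,y)\le(1-\lambda)d^2(s,y)+\lambda d^2(z,y)-\lambda(1-\lambda)d^2(s,z) \tag{2.1}$$
and (see [3])
$$|d^2(x,z')+d^2(y,z)-d^2(x,z)-d^2(y,z')|\le2d(x,y)d(z,z'). \tag{2.2}$$

For any finite or infinite list $\sigma(0),\sigma(1),\dots$ of distinct indices, the *partial sums* (1.3) are defined, as in [10, 22], by
$$S_0=x_{\sigma(0)},\qquad S_n=\Big(1-\frac{t_{\sigma(n)}}{\beta_n}\Big)S_{n-1}\oplus\frac{t_{\sigma(n)}}{\beta_n}x_{\sigma(n)}.$$
Convexity of the metric gives, by induction,
$$d\Big(\bigoplus\gamma_ky_k,\bigoplus\gamma_kz_k\Big)\le\sum\gamma_kd(y_k,z_k). \tag{2.3}$$
If $d(o,S_{n-1})\le M$ and $j=\sigma(n)$, the length of the $n$th step satisfies
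$$\varepsilon_j-Mt_j\le d(S_{n-1},S_n)\le(\varepsilon_j+Mt_j)/\beta_0. \tag{2.4}$$
In particular, $\Sigma\ne\emptyset$ forces $\varepsilon_j\to0$.

The space is CAT(−1) if its triangles are at least as thin as their comparison triangles in the hyperbolic plane $\mathbb H^2$. In that case, for $w\in[y,z]$ with $a=d(y,w)$ and $b=d(w,z)$, and for every $u$,
$$\sinh(a+b)\cosh d(w,u)\le\sinh b\,\cosh d(y,u)+\sinh a\,\cosh d(z,u). \tag{2.5}$$
If $p=P_Cs$ is the projection of $s$ onto a closed convex set $C$ and $z\in C$, the angle at $p$ is at least $\pi/2$. In a CAT(−1) space this gives
$$d^2(s,z)\ge d^2(s,p)+d^2(p,z),\qquad\cosh d(s,z)\ge\cosh d(s,p)\cosh d(p,z). \tag{2.6}$$

Complete CAT(−1) spaces include complete $\mathbb R$-trees, Hadamard manifolds of curvature at most $-1$, and the *real Hilbert ball* (see [9]). The latter is the open unit ball of a real Hilbert space, with
$$\cosh d(x,y)=\frac{1-\langle x,y\rangle}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}.$$
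Its geodesics are chords and its topology is the norm topology.

A set-valued section $A$ of the tangent cones is a *monotone vector field* if $\langle\xi,\log_uw\rangle+\langle\zeta,\log_wu\rangle\le0$ whenever $\xi\in Au$ and $\zeta\in Aw$. It satisfies *condition (S)* if for all $\mu>0$ and $z\in X$ there is $w$ with $\mu^{-1}\log_wz\in Aw$. This point is the resolvent $J_\mu z$.

**Lemma 2.1.** [8] *The resolvent $J$ of a monotone vector field satisfying (S) is single-valued and nonexpansive, and*
$$d(Jx,Jv)\le d\big(\tfrac12x\oplus\tfrac12Jx,\ \tfrac12v\oplus\tfrac12Jv\big).$$
*The subdifferential of a proper convex lower semicontinuous function is such a field, and its resolvent is the proximal mapping.*

A bounded sequence *$\Delta$-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences. If the sequence eventually lies in a closed convex set, so does $x$ [11].

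On a Hadamard manifold, let $b_\xi$ be a Busemann function of $\xi\in\partial X$, and let $u_x(\xi)$ be the unit vector at $x$ pointing to $\xi$.

**Lemma 2.2.** *Let $X$ be a Hadamard manifold.*

*(i)* [5, 13] *The function $b_\xi$ is convex and $C^2$, with gradient $-u_x(\xi)$ at $x$. The function $z\mapsto d(y,z)-d(x,z)$ extends continuously to the compact space $X\cup\partial X$, with value $b_\xi(y)-b_\xi(x)$ at $\xi$.*

*(ii)* [5, Chapter II.9] *If two asymptotic rays issue at right angles from the endpoints of a nondegenerate segment, they bound a flat half-strip. If the curvature is at most $-1$, any two boundary points are joined by a geodesic line.*

*(iii)* [6] *If $\dim X\ge3$ and every tangent 2-plane is tangent to a totally geodesic surface, then the curvature is constant.*

**Definition 2.3.** Assume (H). A set $I\subset\mathbb N_0$ is *light* if $\sum_{j\in I}\varepsilon_j<\infty$, and *heavy* otherwise. For a bounded real sequence put
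$${\limsup_j}^*a_j=\inf\{c:\{j:a_j>c\}\text{ is light}\},$$
and for $p,y\in X$ put
$$B_p(y)={\limsup_j}^*\big(d(y,x_j)-d(p,x_j)\big).$$

Since $\sum t_j=1$, neither (H) nor lightness depends on $o$, and $\{j:d(o,x_j)\le M\}$ is light for every $M$. The operation $\limsup^*$ is monotone and subadditive, and it commutes with continuous increasing functions. Hence $B_p$ is convex and 1-Lipschitz, $B_p(p)=0$, and
$$|B_p(y)-B_q(y)|\le d(p,q),\qquad B_p(y)\le B_p(x)+B_x(y). \tag{2.7}$$

## 3. Main results

We assume (H) throughout this section.

**Lemma 3.1.** *Let $s'\in[s,z]$, $\ell=d(s,s')$ and $\delta>0$. If $d(y,z)\le d(s,z)-\delta$ and $\ell\le\delta/2$, then*
$$d^2(s',y)\le d^2(s,y)-\delta\ell/2.$$

*Proof.* Put $a=d(s,z)$, $b=d(y,z)$ and $\lambda=\ell/a$. Then $a^2-b^2\ge\delta a$, so (2.1) gives
$$d^2(s',y)\le d^2(s,y)-\lambda(a^2-b^2)+\ell^2\le d^2(s,y)-\delta\ell+\ell^2.\qquad∎$$

The first theorem needs no negative curvature.

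**Theorem 3.2.** *Let $X$ be a complete CAT(0) space, assume (H), and let $x\in X$.*

*(i) If $x\in\Sigma$, then $B_x\ge0$ on $X$.*

*(ii) If $\inf\{B_x(y):d(y,x)\ge\eta\}>0$ for every $\eta>0$, then $x\in\Sigma$. The permutation may begin with any prescribed finite list.*

*Proof.* (i) Let $S_n\to x$, put $\ell_n=d(S_{n-1},S_n)$, and suppose $B_x(y)<-2\delta<0$. Then $d(y,x_j)\le d(x,x_j)-2\delta$ outside a light set $I$. For large $n$ we have $d(S_{n-1},x)\le\delta$ and $\ell_n\le\delta/2$. If also $\sigma(n)\notin I$, Lemma 3.1 gives
$$d^2(S_n,y)\le d^2(S_{n-1},y)-\delta\ell_n/2.$$
By (2.4), these steps have infinite total length and the other steps have finite total length. As $\{S_n\}$ is bounded, the other steps increase $d^2(\cdot,y)$ by a finite total amount. Thus $d^2(S_n,y)\to-\infty$, which is impossible.

(ii) We claim that, for every $\eta>0$, any nonempty finite list can be extended by finitely many indices so that the distance from the partial sum to $x$ never increases and ends below $\eta$.

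Choose $\delta>0$ with $B_x(y)>2\delta$ whenever $d(y,x)\ge\eta$. For such $y$ the set
$$Q(y)=\{j:d(x,x_j)\le d(y,x_j)-2\delta\}$$
is heavy. Let $r$ be the distance from $x$ to the last partial sum of the given list. By (2.4) and (H), there is $N$ such that every step with index $j\ge N$, starting within distance $r$ of $x$, has length at most $\delta/2$.

As long as the current partial sum $s$ satisfies $d(s,x)\ge\eta$, append the *least* unused $j\ge N$ with
$$d(x,x_j)\le d(s,x_j)-\delta. \tag{3.1}$$
Such an index exists because $Q(s)$ is infinite. By Lemma 3.1 and induction, each step of length $\ell$ lowers $d^2(\cdot,x)$ by at least $\delta\ell/2$. The total length is therefore at most $2r^2/\delta$.

Suppose that the process never stops. By completeness, the partial sums converge to some $y$ with $d(y,x)\ge\eta$. By (2.4), the indices used form a light set, so some $j^*\in Q(y)$ with $j^*\ge N$ is never used. Once $d(s,y)\le\delta$, the index $j^*$ satisfies (3.1). From some step on, all chosen indices are therefore smaller than $j^*$. They are distinct, so this is impossible, and the claim follows.

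Now start from the prescribed list. At stage $k=1,2,\dots$, apply the claim with $\eta=1/k$ and then append the least unused index $j_k$. This produces a permutation. Since $j_k\to\infty$, the length $\ell'_k$ of the step with index $j_k$ tends to zero by (2.4). From that step until just before the step with index $j_{k+1}$, all partial sums lie within $1/k+\ell'_k$ of $x$. Hence $S_n\to x$. ∎

Negative curvature closes the gap between (i) and (ii).

**Lemma 3.3.** *Let $X$ be CAT(−1). If $B_p$ is bounded below, it has a unique minimizer $y$, and*
$$B_p(z)\ge B_p(y)+\log\cosh d(y,z),\qquad z\in X. \tag{3.2}$$

*Proof.* Put $G=e^{B_p}$. For fixed $z$,
$$\frac{\cosh d(z,u)}{\cosh d(p,u)}-e^{d(z,u)-d(p,u)}\to0\quad\text{as }d(o,u)\to\infty.$$
Hence $G(z)={\limsup}^*_j\cosh d(z,x_j)/\cosh d(p,x_j)$. With the notation of (2.5), it follows that
$$\sinh(a+b)\,G(w)\le\sinh b\;G(y)+\sinh a\;G(z). \tag{3.3}$$
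Let $c=\inf G>0$. Taking $w$ to be the midpoint gives $2c\cosh(d(y,z)/2)\le G(y)+G(z)$ for all $y,z$. So minimizing sequences are Cauchy, and there is a unique minimizer.

Let $y$ be this minimizer, $D=d(y,z)$ and $0<a<D$. Since $G(w)\ge G(y)$, (3.3) gives
$$G(z)\ge G(y)\,\frac{\sinh D-\sinh(D-a)}{\sinh a}.$$
Letting $a\to0$ proves (3.2). ∎

**Theorem 3.4.** *Let $X$ be a complete CAT(−1) space and assume (H). The following are equivalent:*

*(a) $x\in\Sigma$;*

*(b) $B_x\ge0$ on $X$;*

*(c) for every $y\ne x$, the set $\{j:d(x,x_j)<d(y,x_j)\}$ is heavy.*

*In this case a permutation with sum $x$ may begin with any prescribed finite list.*

*Proof.* Theorem 3.2(i) shows that (a) implies (b), and (c) implies (b) by definition. If (b) holds, then $x$ minimizes $B_x$, so $B_x(y)\ge\log\cosh d(x,y)$ by Lemma 3.3. This gives (c), and Theorem 3.2(ii) gives (a) and the last assertion. ∎

This proves (1.4). We next determine when a convergent rearrangement exists.

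**Theorem 3.5.** *Under the hypotheses of Theorem 3.4, $\Sigma\ne\emptyset$ if and only if $B_o$ is bounded below. In that case $Rp=\operatorname{argmin}B_p$ defines a retraction of $X$ onto $\Sigma$, and*
$$\cosh d(Rp,Rq)\le e^{d(p,q)}. \tag{3.4}$$
*Consequently $\Sigma$ is closed and contractible, and every segment with endpoints in $\Sigma$ stays within distance $\operatorname{arcosh}2$ of $\Sigma$.*

*Proof.* If $x\in\Sigma$, then $B_o\ge-d(o,x)$ by (2.7). Conversely, if $B_o$ is bounded below, so is every $B_p$, and $Rp$ exists by Lemma 3.3. For $x=Rp$, (2.7) gives $B_x(y)\ge B_p(y)-B_p(x)\ge0$. Thus $Rp\in\Sigma$. If $p\in\Sigma$, then $p$ minimizes $B_p$, so $Rp=p$.

By (3.2) and (2.7),
$$2\log\cosh d(Rp,Rq)\le B_p(Rq)-B_p(Rp)+B_q(Rp)-B_q(Rq)\le2d(p,q).$$
This is (3.4), so $R$ is continuous. A retract of the contractible metric space $X$ is closed and contractible.

Finally, let $y,z\in\Sigma$ be distinct and $w\in[y,z]$. Apply (2.5) with $u=Rw$, and then (3.4):
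$$\sinh(a+b)\cosh d(w,Rw)\le e^a\sinh b+e^b\sinh a\le2\sinh(a+b).\qquad∎$$

In analogy with Knopp's core of a sequence, define
$$K=\bigcap\{C: C\text{ is closed and convex, and }\{j:x_j\notin C\}\text{ is light}\}.$$

**Theorem 3.6.** *Under the hypotheses of Theorem 3.4, $\Sigma\subset K$. If $X$ is a real Hilbert ball or a complete $\mathbb R$-tree, then $\Sigma=K$, so $\Sigma$ is closed and convex. In the separable infinite-dimensional real Hilbert ball, every nonempty closed convex set is the sum range of a sequence satisfying (H).*

*Proof.* Suppose $x\notin C$ for a set $C$ in the definition of $K$. By (2.6), $y=P_Cx$ is closer than $x$ to every point of $C$. So condition (c) fails and $x\notin\Sigma$.

Conversely, if $x\notin\Sigma$, there is $y\ne x$ such that
$$C=\{z:d(z,y)\le d(z,x)\}$$
contains $x_j$ for all $j$ outside a light set. This set is closed and does not contain $x$. In the Hilbert ball it is defined by an affine inequality in $z$. In a tree it is the complement of the component containing $x$ after the midpoint of $[x,y]$ is removed. In both cases it is convex, so $x\notin K$.

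For the last assertion, let $\{a_k\}_{k\ge1}$ be dense in a given closed convex set $E$, and let $\{e_j\}$ be orthonormal. Partition $\mathbb N_0$ into sets $I_k$ with $\sum_{j\in I_k}1/(j+1)=\infty$. After moving finitely many elements of each $I_k$ to $I_1$, we may assume
$$\sum_kd(o,a_k)\sum_{j\in I_k}t_j<\infty.$$
For $j\in I_k$ put $x_j=a_k+\rho_je_j$, where $\rho_j\in(0,2)$ is chosen so that $t_jd(a_k,x_j)=1/(j+1)$. Then $\sum|\varepsilon_j-1/(j+1)|<\infty$, so (H) holds and every $I_k$ is heavy.

Each set $C$ in the definition of $K$ contains $x_j$ for infinitely many $j\in I_k$. These points converge weakly to $a_k$, so $a_k\in C$. Thus $E\subset K$. If $x\notin E$, choose a continuous linear functional $f$ and a number $c$ with $\sup_Ef<c<f(x)$. Then $f(x_j)\le c$ for all large $j$, so $x\notin K$. ∎

On a Hadamard manifold, let $L$ be the set of *divergence directions*: the points $\xi\in\partial X$ such that $\{j:x_j\in U\}$ is heavy for every neighborhood $U$ of $\xi$ in $X\cup\partial X$.

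**Theorem 3.7.** *Let $X$ be a Hadamard manifold of negative sectional curvature.*

*(i) Under (H), $\Sigma=\{x:0\in\operatorname{conv}u_x(L)\}$.*

*(ii) Suppose that $\dim X\ge3$ and the curvature is at most $-1$. Then $\Sigma$ is convex for every sequence satisfying (H) if and only if the curvature is constant.*

*Proof.* (i) The set $L$ is closed. By compactness, the indices of the points outside any neighborhood of $L$ form a light set. In particular $L\ne\emptyset$, and Lemma 2.2(i) gives
$$B_x(y)=\max_{\xi\in L}\big(b_\xi(y)-b_\xi(x)\big).$$

If a convex combination $\sum c_iu_x(\xi_i)$ vanishes, then $x$ minimizes the convex function $\sum c_ib_{\xi_i}$. Hence $B_x\ge0$.

If $0\notin\operatorname{conv}u_x(L)$, some vector $w$ has $\langle w,u_x(\xi)\rangle>0$ for all $\xi\in L$. The open sets $\{\xi:b_\xi(\exp_xsw)<b_\xi(x)\}$ increase as $s\downarrow0$ and cover $L$. One of them contains $L$, so $B_x$ takes a negative value and $x\notin\Sigma$.

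It remains to show that $B_x\ge0$ implies $x\in\Sigma$. Suppose $B_x(y)=0$ with $y\ne x$, and let $m$ be the midpoint of $[x,y]$. Some $\xi\in L$ satisfies $b_\xi(m)\ge b_\xi(x)\ge b_\xi(y)$. By convexity $b_\xi$ is constant on $[x,y]$, so the rays to $\xi$ are perpendicular to this segment. Lemma 2.2(ii) gives a flat half-strip, contrary to negative curvature. Thus $B_x>0$ away from $x$. Since spheres are compact and $B_x$ is convex, Theorem 3.2(ii) applies.

(ii) For constant curvature, rescale the metric and use Theorem 3.6. Conversely, suppose that all these sum ranges are convex. Fix $x$ and a 2-plane $\Pi\subset T_xX$. Choose unit vectors $u_0,u_1,u_2\in\Pi$ with sum zero, pointing to $\xi_0,\xi_1,\xi_2$. Put $x_j$ on the ray from $x$ to $\xi_{j\bmod3}$, at distance $1/((j+1)t_j)$. Then (H) holds, $L=\{\xi_0,\xi_1,\xi_2\}$ and $x\in\Sigma$.

By (i), $\Sigma$ consists of the points $y$ for which
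$$\sum c_i\nabla b_{\xi_i}(y)=0 \tag{3.5}$$
for some probability vector $c$. At $y=x$ the only such vector is $c^0=(\frac13,\frac13,\frac13)$. By compactness, $c$ is close to $c^0$ when $y$ is close to $x$.

Dividing (2.5) by $\cosh d(o,u)$ and letting $u\to\xi$ shows that $(e^{b_\xi})''\ge e^{b_\xi}$ along unit speed geodesics. Thus, at $x$,
$$\operatorname{Hess}b_{\xi_i}(w,w)\ge|w|^2-\langle w,u_i\rangle^2,$$
and $\mathcal H=\frac13\sum\operatorname{Hess}b_{\xi_i}$ is positive definite. The implicit function theorem solves (3.5) near $(x,c^0)$ by a $C^1$ map $y(c)$. Its differential $\dot c\mapsto\mathcal H^{-1}\sum\dot c_iu_i$ is injective on $\{\sum\dot c_i=0\}$. Hence $\Sigma$ is an embedded $C^1$ surface near $x$.

By (i) and Lemma 2.2(ii), $\Sigma$ contains the three lines joining the $\xi_i$. Being closed and convex, it contains the rays from $x$ to the $\xi_i$. Therefore $T_x\Sigma=\Pi$. Every segment from $x$ to a point of $\Sigma$ lies in $\Sigma$, so $\Sigma\subset\exp_x\Pi$. By invariance of domain, these two surfaces agree near $x$. A small disc about $x$ in the smooth surface $\exp_x\Pi$ is thus convex in $X$, hence totally geodesic. Lemma 2.2(iii) finishes the proof. ∎

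We now return to the scheme. Fix $\mu>0$ and write $J^j=J^j_\mu$.

**Theorem 3.8.** *Let $X$ be a complete CAT(−1) space and let $A_j$, $j\ge1$, be monotone vector fields satisfying (S). Suppose that $x_j=J^jo$ satisfies (H). Then its sum range $\Sigma$ does not depend on $o$, and the following hold.*

*(i) Every strong limit of (1.2) lies in $\Sigma$, and every $\Delta$-limit lies in $K$.*

*(ii) For every $x\in\Sigma$ there is an enumeration for which (1.2) converges strongly to $x$ from every starting point, provided that one of these conditions holds:*

- *(a) some $J^j$ has Lipschitz constant less than one;*
- *(b) every $J^j$ is the projection onto a closed convex set;*
- *(c) $X$ is a Hadamard manifold or a real Hilbert ball, and there is no $z$ for which all the points $J^jz$, $j\ge0$, lie on one geodesic line.*

*Proof.* Put $F(z)=d(y,z)-d(p,z)$ and $P(z)=d(y,z)+d(p,z)$. We have
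$$(F(z)-F(z'))P(z)=\big(F(z)P(z)-F(z')P(z')\big)+F(z')\big(P(z')-P(z)\big).$$
By (2.2) and the triangle inequality, for $z\ne p$,
$$|F(z)-F(z')|\le\frac{4d(p,y)d(z,z')}{d(p,z)}. \tag{3.6}$$
Since $d(J^jv,x_j)\le d(v,o)$, the sequence $\{J^jv\}$ satisfies (H) and has the same light sets as $\{x_j\}$. By (3.6), it also has the same functions $B_p$. Theorem 3.4 shows that it has the same sum range.

(i) The maps $T_n$ are nonexpansive by (2.3). If $v_n\to x$, then
$$d(T_nx,x)\le d(x,v_n)+d(v_{n+1},x)\to0.$$
The points $T_nx$ are partial sums for $\{J^jx\}$, so $x\in\Sigma$.

For $\Delta$-limits, it suffices to show that a bounded orbit satisfies $d(v_n,C)\to0$ for each $C$ in the definition of $K$, since closed metric neighborhoods of $C$ are convex. As $d(T_kv_n,v_{k+1})\le d(v_n,v_k)$, all the points $v_n$ and $T_kv_n$ lie in a ball $V$ of some radius $M$ about $o$. Put $D=M+d(o,C)$, fix $\eta>0$, and let $\delta=\frac12\log\cosh\eta$.

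If $d(s,C)\ge\eta$ and $x_j\in C$, then (2.6) gives $d(P_Cs,x_j)\le d(s,x_j)-2\delta$, because $\log\cosh$ is increasing and 1-Lipschitz on $[0,\infty)$. By (3.6), there is a light set $I$ such that
$$d(P_Cs,J^jv)\le d(s,J^jv)-\delta$$
for all $j\notin I$ and all $s,v\in V$ with $d(s,C)\ge\eta$.

For given $n$, put $\rho_k=d(T_kv_n,C)$ and $\ell_k=d(T_{k-1}v_n,T_kv_n)$. With $j=\sigma(k)$,
$$\varepsilon_j-2Mt_j\le\ell_k\le(\varepsilon_j+2Mt_j)/t_0,$$
and these bounds do not depend on $n$. Add finitely many indices to $I$ so that $\ell_k\le\min\{\delta/2,\eta\}$ when $\sigma(k)\notin I$. Then choose $N$, independent of $n$, so that the steps with $k>N$ and $\sigma(k)\in I$ have total length at most $\eta$.

We always have $\rho_k\le\rho_{k-1}+\ell_k$. If $\sigma(k)\notin I$ and $\rho_{k-1}\ge\eta$, Lemma 3.1 gives
$$\rho_k\le\rho_{k-1}-\frac{\delta\ell_k}{4D}.$$
The complement of $I$ is heavy, so for every large $n$ some $k\in[N,n]$ has $\rho_k<\eta$. Take the last such $k$. The next step adds at most $\eta$, and all later steps together add at most $\eta$. Hence $d(v_{n+1},C)=\rho_n\le3\eta$, as required.

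(ii) Fix $x\in\Sigma$ and $r>0$. We first find a finite set $E$ of indices and $\kappa>0$ such that
$$\min_{j\in E}d(J^jv,J^jx)\le r-\kappa\quad\text{whenever }d(v,x)=r. \tag{3.7}$$
This is immediate in case (a).

In case (b), the sequence $\{J^jx\}$ is unbounded, so some $J^j=P_C$ has $h=d(x,C)>0$. Put $p=P_Cx$, $q=P_Cv$ and $\rho=d(p,q)$. By (2.2) and the first inequality in (2.6),
$$d^2(x,q)\le h^2+2r\rho-\rho^2\le h^2+r^2.$$
The second inequality in (2.6) now gives
$$\cosh\rho\le\frac{\cosh\sqrt{h^2+r^2}}{\cosh h}<\cosh r,$$
where the last step uses the strict concavity of $s\mapsto\log\cosh\sqrt s$. This proves (3.7).

In case (c), let $J$ be any of the resolvents. The points $\frac12v\oplus\frac12Jv$ and $\frac12v\oplus\frac12Jx$ are at distance at most $\frac12d(Jv,Jx)$. Lemma 2.1 therefore gives
$$d(Jv,Jx)\le2d\big(\tfrac12x\oplus\tfrac12Jx,\ \tfrac12v\oplus\tfrac12Jx\big).$$
The right side is at most twice the corresponding midline of the comparison triangle of $x,v,Jx$ in $\mathbb H^2$. This bound is continuous in the side lengths, and is less than $r$ unless the three points are collinear.

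Choose $i,j$ so that $x,J^ix,J^jx$ are not collinear. Geodesics do not branch, so for each $v$ with $d(v,x)=r$ at least one of the two bounds is less than $r$. On a manifold, compactness of the sphere gives (3.7). In the Hilbert ball, move $x$ to the origin. The bounds depend only on the distances among $x,v,J^ix,J^jx$, so they can be computed with $v$ in a fixed subspace of dimension at most three. Compactness again gives (3.7).

By Theorem 3.4, applied to $\{J^jx\}$, there is a permutation with $\sigma(0)=0$ and $\theta_n=d(T_nx,x)\to0$. It does not depend on $r$. Put $\kappa'=\kappa\min_{j\in E}t_j$, and take $n$ so large that $T_n$ involves every index in $E$. If $d(v,x)\ge r$, let $w\in[x,v]$ have $d(w,x)=r$. By (2.3) and (3.7),
$$d(T_nv,T_nx)\le d(v,w)+d(T_nw,T_nx)\le d(v,x)-\kappa'.$$
If $d(v,x)<r$, then $d(T_nv,T_nx)<r$. Consequently
$$d(v_{n+1},x)\le\max\{r,\ d(v_n,x)-\kappa'\}+\theta_n.$$
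It follows that $\limsup_nd(v_n,x)\le r$. Since $r$ was arbitrary, $v_n\to x$. ∎

**Remark 3.9.** If all the points $J^jz$ lie on a line, then so does $\Sigma$, by Theorem 3.6. The noncollinearity condition in (c) therefore holds whenever $\Sigma$ is not contained in a line.

## 4. Applications and examples

### 4.1. Application to averaged projections

The resolvent of the subdifferential of an indicator function is a projection. Theorems 3.6 and 3.8 thus give the following.

**Corollary 4.1.** *Let $C_j$, $j\ge1$, be nonempty closed convex subsets of a complete CAT(−1) space, with $t_jd(o,C_j)\to0$ and $\sum t_jd(o,C_j)=\infty$. Put $J^j=P_{C_j}$. From any starting point, the strong limits of (1.2) over all enumerations form the set (1.4) for $x_j=J^jo$. In a real Hilbert ball or a complete $\mathbb R$-tree, this set is $K$ and is also the set of $\Delta$-limits.*

### 4.2. Application to means without a first moment

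Let $t_j=1/((j+1)(j+2))$, and let $\xi_0,\dots,\xi_{m-1}$ be distinct boundary points of $\mathbb H^2$. Place $a_j$ at distance $j$ from $o$ on the ray to $\xi_{j\bmod m}$. The distribution $\sum t_j\delta_{a_j}$ has infinite first moment.

The functions $\frac12d^2(\cdot,a_j)$ used to compute Fréchet means have resolvents
$$J^jv=\frac1{1+\mu}v\oplus\frac\mu{1+\mu}a_j,\qquad j\ge1,$$
with Lipschitz constant at most $1/(1+\mu)$. Condition (H) holds, and $L=\{\xi_0,\dots,\xi_{m-1}\}$. In the ball model of Section 2, $u_x(\xi)$ is a positive multiple of $\xi-x$. By Theorems 3.7 and 3.8, the limits of (1.2) over all enumerations form:

- the empty set if $m=1$;
- the line joining $\xi_0$ and $\xi_1$ if $m=2$;
- the filled ideal polygon with vertices $\xi_i$, including its sides, if $m\ge3$.

In the Euclidean plane, the same data on two rays that are not opposite have an empty sum range.

### 4.3. Examples on the hypotheses

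**Example 4.2** (summable terms). Let $Y$ consist of three rays joined at $o$. Put $x_0$ on the first ray with $\varepsilon_0=2$, put $x_1$ on the second with $\varepsilon_1=1$, and put $x_j$, $j\ge2$, on the third with $\varepsilon_j=2^{-j}$.

A step with index $j$ adds $\varepsilon_j$ to $\beta_nd(o,S_n)$ if $x_j$ is on the current ray. Otherwise it subtracts $\varepsilon_j$, and a negative result means that the sum has crossed to the ray of $x_j$. Every rearrangement therefore converges to a point of the first ray. Its distance from $o$ is $\frac12$ if $0$ precedes $1$. Otherwise it is
$$\frac12+2\sum_{j\in E}2^{-j},$$
where $E$ is the finite set of indices $j\ge2$ that precede $0$.

The sum range is thus the set $\mathcal D$ of dyadic points of $[\frac12,\frac32)$ on the first ray. It is neither closed nor connected, although $Y$ is a tree.

**Example 4.3** (a flat factor). In $Y\times\mathbb R$, take the points $(x_j,y_j)$, with $x_j$ as above and $t_jy_j=(-1)^j/(j+1)$. Now (H) holds. The first coordinate of the limit is determined once $0$ and $1$ have appeared, and Riemann's theorem lets us choose the second freely. Hence $\Sigma=\mathcal D\times\mathbb R$. Theorem 3.5 therefore fails in a locally compact two-dimensional CAT(0) space.

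**Example 4.4** (collinear translations). Theorem 3.8(ii) needs some additional hypothesis. On $X=\mathbb R$ let $J^jv=v+c_j/t_j$, the resolvent of a constant field, with $c_0=0$. Let the remaining $c_j$ consist of $N_i$ copies of $(-1)^i\eta_i$ for each *level* $i\ge1$, where
$$\eta_i=2^{-3^i},\qquad N_i\ge i\,\eta_i^{-1}(1+N_1+\dots+N_{i-1}).$$
Assign level $0$ to $c_0$. Then (H) holds and $\Sigma=\mathbb R$. We show that every orbit of (1.2) is unbounded, for every enumeration.

We have $v_{n+1}-v_n=P_n/\beta_n$, where $P_n=\sum_{k\le n}c_{\sigma(k)}$. Suppose that the orbit has diameter at most $D$, with $D\ge1$. Take a large even $i$ and put $m=\lceil5D/\eta_i\rceil$, so that $m\eta_{i+1}\le\eta_i/4$.

If a term of level $i$ occupies position $n$, then $P_n\ge\eta_i/2$ or $P_{n-1}\le-\eta_i/2$. Suppose that no term of lower level lies within $m$ positions of it. In the first case, $P_k\ge\eta_i/4$ for $n\le k<n+m$. In the second, $P_k\le-\eta_i/4$ for $n-m\le k<n$. Either way the orbit moves by more than $D$.

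Every term of level $i$ is therefore within $m$ positions of a term of lower level. This gives $N_i\le2m(1+N_1+\dots+N_{i-1})$, which is false for $i>12D$.

## 5. Conclusions

Under (H), formula (1.4) determines the sum range of a geodesic convex series in every complete CAT(−1) space. The range is empty or a retract of the space. It is closed and convex in $\mathbb R$-trees and in the real Hilbert ball, where the analogue of Steinitz's theorem holds in all dimensions. Among Hadamard manifolds of dimension at least three and curvature at most $-1$, convexity for all such series characterizes constant curvature.

Under the additional hypotheses of Theorem 3.8(ii), the sum range is exactly the set of limits of the scheme (1.2) over all enumerations. Whereas [22] shows that every enumeration leads to a common zero when one exists, here the enumeration alone can place the limit anywhere in an explicitly described set.
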